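# THE PRICE OF SUBTRACTION IN TREE ENSEMBLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boosted ensemble adds and subtracts small trees. A random forest can only average. We ask how large the trees of a forest must be if its vote is to reproduce a boosted ensemble with values in [−1,1]. For ensembles of weight $W$ in $D$ dimensions and a fixed small tolerance, the worst-case answer has exact order $W$ for $D=1$, $W\log W$ for $D=2$, and $W^{D/2}$ for $D\ge3$. A single tree needs order $W^D$. For $D\ge3$, a finite ensemble with $n$ terminal nodes in all is reproduced exactly by a forest whose trees have $O(n^{D/2})$ terminal nodes, and this too is sharp. Settling for a fraction $1/\kappa$ of the vote lowers the exponent in three dimensions to $1+\Theta(1/\kappa)$, so it never makes the cost linear.

## 1 Introduction

Breiman [2000] sorts tree ensembles into two kinds. Arcing, or boosting, forms weighted sums and does well with small trees. Randomization takes an unweighted vote and does well with large trees. He explains the first observation by a completeness theorem: in $D$ dimensions, linear combinations of ±1 trees with $D+1$ terminal nodes are dense in $L_2$. The proof builds a rectangle by subtracting orthants from one another.

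### 1.1 What Is a Minus Sign Worth?

A forest cannot copy that proof. It may reverse the labels of a tree, but it has one unit of probability to spend, and whatever it spends on cancellation is lost from the vote. So there should be a rate of exchange between the weight of a boosted ensemble and the size of the trees in an equivalent forest. This paper finds the rate.

Matching only the sign is free. Dividing $\sum c_mh_m$ by $\sum|c_m|$ gives a forest with the same decisions, although its trees may be barely better than coin tosses. The question concerns the vote itself. The vote is what a forest reports as a class probability, and it determines the average accuracy of the trees, which Breiman calls their strength.

### 1.2 Earlier Work

Conversion of an ensemble into one tree goes back to Breiman and Shang [1996]. For bounds on depth and size see Vidal and Schiffer [2020] and Komusiewicz et al. [2023]. Akutsu et al. [2023] trade the number of voting trees against their size. These papers preserve decisions rather than votes. Ki and Guntuboyina [2026] relate the $\ell_1$ size of a sum of trees to Hardy–Krause variation, so our question also asks how a bounded function of bounded variation can be written as an average of simple sets. We have not found it posed before.

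The closest results are in computational geometry. Overmars and Yap [1991] cut space into $O(n^{D/2})$ cells, in each of which $n$ given rectangles look like slabs, with $O(\sqrt n)$ slab boundaries per cell. Treating each cell separately, as in Section 4.1, gives forests with $O(n^{(D+1)/2})$ terminal nodes per tree. The interlocking rods in Paterson and Yao [1992] give a lower bound of order $n^{3/2}$ when $D=3$. We close the gap for every $D\ge3$. The main new step is a coupling that lets one terminal node serve many cells. Other borrowed ideas are credited where they are used.

## 2 Assumptions and Outline

### 2.1 Framework

There is no training set. The inputs range over $[0,1)^D$, intervals have the form $[l,r)$, and a split separates $x_j<t$ from $x_j\ge t$. The *size* of a tree is its number of terminal nodes. The letters $c,C$ denote positive constants that depend only on $D$ unless otherwise stated.

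An *ensemble* is a finite or countable sum $f=\sum c_mh_m$ of ±1 trees. If $h_m$ has size $T_m$, the *weight* of the ensemble is $\sum|c_m|T_m$. For trees of a fixed size this is a multiple of the usual sum of the absolute coefficients. We consider ensembles scaled so that $|f|\le1$.

A *forest of size $T$* is a random ±1 tree $h(\mathbf x,\theta)$ whose size never exceeds $T$. Its *vote* is
$$F(\mathbf x)=E_\theta h(\mathbf x,\theta).$$
Both splits and labels may depend on $\theta$. Allowing terminal values in $[-1,1]$ gives no new votes, since such a value can be replaced by a coin toss.

In proofs we often use labels 0 and 1, and write $p=(1+f)/2$, $q=(1+F)/2$.

### 2.2 The Results in Words

Section 3 states the rate of exchange. Section 4 shows how to grow a random tree with a prescribed mean, provided the mean becomes additive as one descends a hierarchy of cells. Section 5 constructs such a hierarchy for any ensemble.

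Section 6 gives the matching lower bound for $D\ge3$. Sums of stumps can be converted at linear cost, but sums of three-node trees already force the exponent $D/2$.

Section 7 treats the plane, where a logarithm appears. Section 8 asks what is saved by accepting a weaker vote, and Section 9 lists what is left open. Two longer proofs are in the appendices.

## 3 Weight and Size

**Definition 1.** *$T_D(W,\varepsilon)$ is the least $T$ such that for every ensemble $f$ of weight at most $W$ with $|f|\le1$, some forest of size $T$ has $\sup|F-f|\le\varepsilon$.*

Put $\Phi_1(s)=s$, $\Phi_2(s)=s\log s$, and $\Phi_D(s)=s^{D/2}$ for $D\ge3$.

**Theorem 1.** *For $W\ge1$ and $0<\varepsilon\le1/2$,*
$$T_D(W,\varepsilon)\le C\,\Phi_D(W/\varepsilon).$$
*For $W\ge C$ and $0<\varepsilon\le c$,*
$$T_D(W,\varepsilon)\ge c\,\varepsilon\,\Phi_D(W/\varepsilon).$$
*Thus for each fixed small $\varepsilon$ the order of $T_D(W,\varepsilon)$ is $\Phi_D(W)$.*

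**Theorem 2.** *Let $f$ be a finite ensemble with arbitrary coefficients, $\sum T_m\le n$, $n\ge2$, and $|f|\le1$. Then $f$ is exactly the vote of a forest of size $C\Phi_D(n)$. For $D\ge3$ some such $f$ requires size $cn^{D/2}$.*

The proofs occupy the rest of this section and Sections 4–7.

### 3.1 Corners

For $\mathbf a\in[0,1)^D$, the *corner* at $\mathbf a$ is $e_{\mathbf a}(\mathbf x)=\prod_jI(x_j\ge a_j)$. The indicator of a rectangle is a signed sum of at most $2^D$ corners. So an ensemble of weight at most $W$, where $W\ge1$, gives
$$p=\sum_{\mathbf a}b_{\mathbf a}e_{\mathbf a},\qquad \sum|b_{\mathbf a}|\le V:=2^DW .$$
Call $|b_{\mathbf a}|$ the *mass* of the corner. Conversely, a corner is the mean of the constant 1 and a ±1 tree of size at most $D+1$. Mass and weight therefore agree up to constants.

Given a coordinate $j$ and a set of corners, the *load* of an interval is the total mass of those corners whose $a_j$ lies in its interior.

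**Lemma 1.** *Let the corners have total mass $w$, and let $\delta>0$.*

*a) Any interval can be partitioned into at most $w/\delta+1$ intervals of load at most $\delta$.*

*b) Any finite partition with loads at most $\delta$ can be coarsened to one with loads at most $\delta$ and at most $2w/\delta+1$ intervals.*

Proof: For a), go from left to right and make each interval as long as the load permits. For every interval but the last, the interior and right endpoint together carry mass at least $\delta$. For b), merge neighbors as long as the load permits. At the end, the union of the first and second intervals has load exceeding $\delta$, as does the union of the third and fourth, and so on. ∎

To *snap* coordinate $j$, take a partition as in a) and evaluate $p$ with $x_j$ replaced by the left endpoint of its interval. This changes $p$ by at most $\delta$ and keeps it in $[0,1]$. Each corner is moved or deleted, so the mass does not increase.

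Snapping every coordinate gives one real-valued tree of size $C(W/\varepsilon)^D$ within $\varepsilon$ of $f$. This proves the upper bound of Theorem 1 for $D=1$. Theorem 2 is immediate for $D=1$, since $f$ then has at most $n$ steps.

### 3.2 One Tree Is Expensive

Let $\rho(t)=\lfloor2Nt\rfloor\bmod2$. The ensemble $D^{-1}\sum_j(2\rho(x_j)-1)$ has weight $O(N)$ and changes by $2/D$ between adjacent cells of a grid with $(2N)^D$ cells. If a single real-valued tree is within $\varepsilon<1/D$ of it, each terminal node lies in one cell. So $W^D$ is the correct order for a single tree.

For $D=1$ this example also gives the lower bound of Theorem 1. If $|F-f|\le1/2$, the left endpoints of two adjacent cells get different labels with probability at least $1/2$. The expected size is then at least $N$.

## 4 Growing a Tree With a Given Mean

### 4.1 The Additive Case

Suppose $p=\sum_jg_j(x_j)$ has values in $[0,1]$, where the $g_j$ are step functions. The oscillations $s_j=\max g_j-\min g_j$ add up to $\max p-\min p$.

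With probability $s_j$, cut only at the jumps of $g_j$, and label each slab 1 with probability $(g_j-\min g_j)/s_j$. Spend the remaining probability on constant trees, giving probability $\min p$ to the constant 1. The mean is $p$. Hence, after snapping, sums of stumps need only size $CW/\varepsilon$.

A general ensemble is additive only in small cells. Repeating this construction in every cell would pay for the same jump many times. We arrange that a slab, once labeled, is never cut again.

### 4.2 Schemes

**Definition 2.** A *scheme* is a finite rooted tree of rectangles, called *cells*, whose root is the cube. Each non-final cell has either two children, made by one split, or one child equal to itself.

For each coordinate $j$, a cell $Q$ carries a step function $g_j^Q$ on its $j$th side and a finite partition $\mathcal I_j(Q)$ of that side into intervals. For $J\in\mathcal I_j(Q)$, let $o_Q(J)$ be the oscillation of $g^Q_j$ on $J$, and put $s_j(Q)=\max_Jo_Q(J)$. We require:

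i) At the root, all $g_j^Q$ are zero.

ii) If $Q'$ is a child of $Q$, its $j$th side is a union of intervals of $\mathcal I_j(Q)$. Each of these lies in one interval of $\mathcal I_j(Q')$, and $g_j^{Q'}-g_j^Q$ is constant on it.

iii) In every cell, $\sum_js_j(Q)\le1$.

iv) In a final cell each partition consists of one interval, and $\tilde p(\mathbf x):=\sum_jg^Q_j(x_j)$ has values in $[0,1]$.

Condition iv) defines $\tilde p$ on the whole cube. Write $N(Q)=\max_j|\mathcal I_j(Q)|$.

**Proposition 1.** *There is a random 0/1 tree with mean $\tilde p$ whose size never exceeds $1+3\sum N(Q)$, the sum being over non-final cells.*

Proof:

*a) States.* Each cell gets a random state, which is either "idle" or a pair $(j,u)$ with $0\le u<s_j(Q)$. Its law $\pi_Q$ is Lebesgue measure in $u$ for each $j$, with the rest of the probability on "idle". This is possible by iii). The root is idle.

A child $Q'$ keeps its parent's state $(j,u)$ whenever $u<s_j(Q')$. The kept states have a sub-probability law dominated by $\pi_{Q'}$. In all other cases, draw the child's state from the normalized remainder of $\pi_{Q'}$. The child's state then has law $\pi_{Q'}$.

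*b) Finished points.* Let $\mathbf x\in Q$ with $x_j\in J\in\mathcal I_j(Q)$. Say that $\mathbf x$ is *finished at $Q$ in direction $j$* if the state is $(j,u)$ with $u<o_Q(J)$. This has probability $o_Q(J)$.

Suppose $\mathbf x$ lies in the child $Q'$, and $J\subset J'\in\mathcal I_j(Q')$. By ii),
$$o_Q(J)\le o_{Q'}(J')\le s_j(Q').$$
So if any point of $Q'$ is finished at $Q$, then $Q'$ keeps the state, and that point stays finished in the same direction.

Consequently the points of the slab $\{\mathbf x\in Q':x_j\in J\}$ become newly finished in direction $j$ together, with probability $o_{Q'}(J')-o_Q(J)$. When this happens, make the slab a terminal node. Using an independent coin, label it 1 with probability
$$\frac{\min_Jg_j^{Q'}-\min_{J'}g_j^{Q'}}{o_{Q'}(J')-o_Q(J)} .$$
This lies in $[0,1]$, because the denominator exceeds the numerator by $\max_{J'}g_j^{Q'}-\max_Jg_j^{Q'}$.

*c) The mean.* We claim that
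$$P(\mathbf x\text{ is finished at }Q\text{ in direction }j\text{, with label }1)=g_j^Q(x_j)-\min_Jg_j^Q. \tag{1}$$
Both sides vanish at the root. By ii), the right side equals $g_j^{Q'}(x_j)-\min_Jg_j^{Q'}$. Step b) adds $\min_Jg_j^{Q'}-\min_{J'}g_j^{Q'}$, which gives (1) for $Q'$.

A final cell $Q$ is entirely finished unless it is idle. It is idle with probability
$$1-\max_Q\tilde p+\min_Q\tilde p\ \ge\ \min_Q\tilde p.$$
If it is idle, make it a terminal node and toss a coin chosen so that "idle with label 1" has probability $\min_Q\tilde p$. Adding this to the sum of (1) over $j$ gives $\tilde p(\mathbf x)$.

*d) The size.* We grow a tree with these terminal nodes, maintaining the following property. When $Q$ is reached, either nothing in it is finished and $Q$ is a node, or its finished slabs all have one direction and its maximal unfinished slabs in that direction are nodes.

Apply the split of $Q$ to each of these nodes that it crosses. This takes at most $N(Q)$ splits. In a child, the newly finished slabs have the same direction as any older finished slabs there, by b). They can therefore be cut off with at most one split at each of their endpoints, that is, with at most $N(Q)$ splits per child. The property now holds for the children, and $Q$ has cost at most $3N(Q)$ splits. ∎

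## 5 Every Ensemble Has a Small Scheme

The cells are chosen by the weighted median rule of Chan [2013], modified so that splits fall on endpoints of the partitions.

### 5.1 The Upper Bound of Theorem 1 for D ≥ 3

Let $0<\eta<1$ be chosen later. Put $\lambda=4^{1/D}$, let $K$ be least with $\eta\lambda^K\ge V$, and set
$$\delta_k=\eta\,2^{-(K-k)/6},\qquad 0\le k<K .$$
These numbers increase with $k$, and their sum is less than $9\eta$. All final cells will have depth $K$.

At the root, call every corner *live*. In any other cell, call $\mathbf a$ live if $a_j$ is interior to the $j$th side for at least two values of $j$. A corner live in a child is live in its parent. Loads refer to live corners.

*Partitions.* At the root use Lemma 1a) with $\delta_0$. At depth $0<k<K$, take the parent's intervals inside the cell and coarsen them by Lemma 1b) with $\delta_k$. At depth $K$ use whole sides.

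*Splits.* Cycle through the coordinates. Let $n_i$ be the number of turns that coordinate $i$ has had before depth $k$, so that $\lambda^k/4\le2^{n_i+n_j}\le4\lambda^k$. For a cell at depth $k$ define
$$\Lambda(Q)=\sum_{\mathbf a}|b_{\mathbf a}|\sum_{i<j}2^{n_i+n_j}\,I(a_i,a_j\text{ are interior to their sides of }Q).$$
When it is the turn of coordinate $j$, form a measure $\mu$ on the $j$th side by placing at $a_j$ every term whose pair of indices contains $j$. The interior of an interval of $\mathcal I_j(Q)$ has $\mu$-measure at most $4D\lambda^k\delta_k$. Split at the left endpoint of an interval containing a median of $\mu$. If this is the end of the side, $Q$ gets one child.

The interior of either child's side retains at most half of $\mu$, plus $4D\lambda^k\delta_k$. The retained terms double, and the terms not involving $j$ are unchanged. Hence
$$\Lambda(Q')\le\Lambda(Q)+8D\lambda^k\delta_k. \tag{2}$$
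At the root $\Lambda\le D^2V$, so $\Lambda\le C\eta\lambda^K$ everywhere. The live mass in a cell at depth $k$ is therefore at most
$$C_1\eta\lambda^{K-k}, \tag{3}$$
where $C_1\ge1$ depends only on $D$.

Since $\lambda\le2^{2/3}$, Lemma 1 and (3) give $N(Q)\le C\,2^{5(K-k)/6}$. There are at most $2^k$ cells at depth $k$, so
$$\sum N(Q)\le C2^K\le C(V/\eta)^{D/2}. \tag{4}$$

*Functions.* Start from zero at the root. A child $Q'$ inherits the functions of $Q$, with one addition for each corner that is live in $Q$ but not in $Q'$. On $Q'$ such a corner is either constant or equal to $I(x_j\ge a_j)$ with $a_j$ interior to the $j$th side.

In the first case add the constant $b_{\mathbf a}e_{\mathbf a}$ to $g_1$. In the second add $b_{\mathbf a}I(x_j\ge t)$ to $g_j$, where $t$ is the left endpoint of the interval of $\mathcal I_j(Q)$ containing $a_j$. Conditions i) and ii) hold.

If $Q$ has depth $k$, moving these thresholds causes an error of at most $D\delta_k$ at any point. So on every cell
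$$\Big|\,p-\sum_jg_j^Q-\sum_{\text{live}}b_{\mathbf a}e_{\mathbf a}\Big|\le9D\eta. \tag{5}$$

Put $\gamma=(10D+C_1)\eta$, and choose $\eta$ so that $\gamma=\varepsilon/4$. Suppose first that $\gamma\le p\le1-\gamma$.

In a final cell, (3) and (5) give $|p-\tilde p|\le\gamma$, so iv) and iii) hold there. In a non-final cell take any product of intervals $J_j\in\mathcal I_j(Q)$. The live sum oscillates on it by at most $D\eta$. By (5),
$$\sum_jo_Q(J_j)\le(1-2\gamma)+19D\eta\le1 ,$$
which is iii).

For general $p$, run the construction on $\gamma+(1-2\gamma)p$, which has mass at most $V$ and is within $\gamma$ of $p$. Proposition 1 and (4) give a forest of size $C(W/\varepsilon)^{D/2}$ with $|F-f|\le4\gamma=\varepsilon$. ∎

### 5.2 The Upper Bound of Theorem 2 for D ≥ 2

Now $p$ has at most $Cn$ corners. Repeat the construction with two changes. In $\Lambda$ replace each $|b_{\mathbf a}|$ by 1, and form $\mathcal I_j(Q)$ by cutting at the $a_j$ of every live corner.

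All loads are zero, so (2) holds with $\delta_k=0$. A cell at depth $k$ thus has at most $Cn\lambda^{-k}$ live corners. Stop at the first depth $K$ at which this bound is less than 1.

No threshold is moved, so (5) holds with no error. The live sum is constant on each product of intervals and vanishes in the final cells. Hence we have a scheme with $\tilde p=p$, and
$$\sum N(Q)\le\sum_{k<K}2^k\,(1+Cn\lambda^{-k}).$$
This is $O(n\log n)$ for $D=2$ and $O(n^{D/2})$ for $D\ge3$. ∎

## 6 An Example With Three-Node Trees

Let $D\ge3$, take $\rho$ from Section 3.2, and set
$$H(\mathbf x)=\Big(\sum_j\rho(x_j)-1\Big)^2=1-\sum_j\rho(x_j)+2\sum_{i<j}\rho(x_i)\rho(x_j).$$
Kaniewski, Lee and de Wolf [2015] use this polynomial, on the Boolean cube, as a function that is hard to compute in expectation. Here it is a sum of $O(N^2)$ corners with bounded coefficients. Each involves at most two variables, so trees with three terminal nodes suffice to write it. Take $p=AH$ with $0<A\le(D-1)^{-2}$, so that $0\le p\le1$.

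**Proposition 2.** *If $\int|q-p|\le2^{-D-1}A$, the trees of the forest have expected size at least $AN^D/2$.*

Proof: Divide the domain into $N^D$ cubes of side $1/N$, and fix $\boldsymbol\omega\in[0,1/(2N))^D$. In each cube let $\mathbf v$ be the lower corner plus $\boldsymbol\omega$. Let $\mathbf v^j$ be $\mathbf v$ with its $j$th coordinate increased by $1/(2N)$. Then $p(\mathbf v)=A$ and $p(\mathbf v^j)=0$.

With probability at least $q(\mathbf v)-\sum_jq(\mathbf v^j)$, a tree labels $\mathbf v$ with 1 and every $\mathbf v^j$ with 0. The terminal node containing $\mathbf v$ then has its upper corner in that cube, so different cubes give different nodes.

Sum over the cubes and average over $\boldsymbol\omega$. The expected size is at least $AN^D-(2N)^D\int|q-p|$. ∎

For Theorem 1, take $A=2^D\varepsilon$. The weight of $f=2p-1$ is at most $1+C\varepsilon N^2$, so $N$ can have order $\sqrt{W/\varepsilon}$. This gives the lower bound $c\varepsilon(W/\varepsilon)^{D/2}$, even for approximation in $L_1$.

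For Theorem 2, take $A=(D-1)^{-2}$ and $N$ of order $\sqrt n$.

## 7 The Plane

### 7.1 The Upper Bound

When $D=2$ the bounds for the successive depths of a scheme no longer form a geometric series, and the method of Section 5.1 loses an extra logarithm. We avoid the loss with the following result (d'Amore and Franciosa [1992]; see also Paterson and Yao [1992]).

*For $m\ge1$ axis-parallel rectangles in the plane with disjoint interiors, successive axis-parallel splits can produce $O(m)$ cells, the interior of each meeting at most one rectangle.*

With four more splits per cell, the indicator of the union is a tree of size $O(m)$. It is therefore enough to find a random union of few disjoint rectangles with mean $p$.

Snap both coordinates with $\delta=\varepsilon/16$, and call the result $p$ again. Refine the first partition to $2^L\le CV/\varepsilon$ intervals. Group these in pairs, the pairs in pairs, and so on. For a group $J$, let $J^+$ be the group just above it.

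Let $l_J(y)$ and $u_J(y)$ be the minimum and maximum of $p(x_1,y)$ over $x_1\in J$. Put
$$\alpha_J=u_J-l_J,\qquad\beta_J=u_J-l_{J^+},$$
with $l_{J^+}=0$ for the top group. Draw one uniform variable $U$ on $[0,1)$ and let
$$S=\bigcup_JJ\times\{y:\alpha_J(y)\le U<\beta_J(y)\}.$$

Fix $(x_1,y)$. We have $\alpha_J\le\beta_J\le\alpha_{J^+}$ below the top, and $\beta_J\le1$ at the top. So the intervals $[\alpha_J,\beta_J)$ for the groups containing $x_1$ are disjoint and lie in $[0,1)$. Their lengths $l_J-l_{J^+}$ add up to $p(x_1,y)$. Thus the union defining $S$ is disjoint, and $P(\mathbf x\in S)=p(\mathbf x)$.

To count rectangles, set $p=0$ for $y<0$ and let $y$ increase, adding the corners one at a time. A corner with coefficient $b$ changes each maximum and minimum by an amount between 0 and $b$. It therefore changes $\alpha_J$ and $\beta_J$ by at most $|b|$. Below the top group, it does not change them at all unless $a_1$ is interior to $J^+$.

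A rectangle over $J$ begins only when $\alpha_J$ or $\beta_J$ jumps across $U$. The expected number of such rectangles is thus at most twice the load of $J^+$, or $2V$ for the top group. The expected total is at most $(4L+2)V$.

Replace $S$ by the empty set whenever it has more than $4(4L+2)V/\varepsilon$ rectangles. This happens with probability at most $\varepsilon/4$. The resulting forest has size $C(W/\varepsilon)\log(W/\varepsilon)$, and its mean is within $\varepsilon/2$ of the original $p$. ∎

### 7.2 The Logarithm Is Needed

**Proposition 3.** *For $W\ge C$ and $0<\varepsilon\le1/30$, $\;T_2(W,\varepsilon)\ge cW\log(W/\varepsilon)$.*

The proof, in Appendix I, completes Theorem 1. It constructs a bounded nonnegative function of mass $O(N/\log N)$ whose mean is at least 1, but which is small at $N$ evenly spread points. Terminal nodes labeled 1 must mostly avoid those points, so they must be small and numerous.

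## 8 Settling for a Weaker Vote

The example of Section 6 touches the end of the permitted range. One might suspect that the polynomial cost disappears once the forest is given some room. To test this, let $T_3(W,\varepsilon,\kappa)$ be defined as in Definition 1 with $D=3$, but with the requirement
$$\sup|\kappa F-f|\le\varepsilon .$$
The forest now has to deliver only the fraction $1/\kappa$ of the vote.

**Theorem 3.** *Fix $\kappa\ge1$ and $0<\varepsilon\le1/12$. There are constants $c,C$, depending on $\kappa$ and $\varepsilon$, such that for all large $W$*
$$cW^{1+1/(100\kappa)}\le T_3(W,\varepsilon,\kappa)\le CW^{1+4/\kappa}.$$
*The lower bound is attained by ensembles taking only the values ±1.*

Proof: See Appendix II.

Giving up strength lowers the exponent, and its excess over 1 is proportional, up to absolute constants, to the fraction retained. The lower bound holds in every dimension $D\ge3$, as one sees by fixing the extra coordinates.

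## 9 Discussion

### 9.1 Large Trees

Breiman accounts for the large trees in forests through the sharpness of a kernel. The results above give a reason that does not depend on how the trees are grown. In three or more dimensions there are ensembles of three-node trees whose output no forest can match unless its trees are polynomially larger than the whole ensemble. Adding more trees does not help, and neither does a better splitting rule.

Averaging is still worth a good deal. For $D\ge3$ it reduces the worst-case size to the square root of what one tree needs.

### 9.2 What Is Left Open

The lower bounds cover every labeling rule, including majority labels and averaged class probabilities. The upper bounds use knowledge of $f$ and randomized labels. They describe what a forest can represent, and do not say that a standard forest algorithm finds it.

The two sides of Theorem 1 differ by a factor $\varepsilon$, and we have not tracked the dependence of the constants on $D$. We do not know whether the logarithm is needed in Theorem 2 when $D=2$, or how the exponent in Theorem 3 depends on $\kappa$ when $D\ge4$.

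## Appendix I. Proof of Proposition 3

We use a Riesz product. The device is due to Halász [1981] in discrepancy theory, and Temlyakov [1995] used a trigonometric form of it.

**a) The points.** Let $B=100$ and $N=B^L$. Let $\nu$ be uniform on the $N$ Hammersley points
$$(0.d_1d_2\ldots d_L,\ \ 0.d_L\ldots d_2d_1),$$
written in base $B$. A cell of the $B^{-i}\times B^{-j}$ grid with $i+j\le L$ has $\nu$-measure equal to its area.

Suppose a rectangle $R$ has sides $\ell_1,\ell_2$ and area $|R|\ge16B^2/N$. Take the least $i,j$ with $B^{-i}\le\ell_1/4$ and $B^{-j}\le\ell_2/4$. Then $i+j\le L$, and the grid cells inside $R$ cover at least a quarter of it.

So every rectangle satisfies $|R|\le4\nu(R)+16B^2/N$. Summing over the nodes labeled 1 and averaging, every forest of size $T$ satisfies
$$\int q\,d\mathbf x\le4\int q\,d\nu+16B^2T/N. \tag{6}$$

**b) The function.** For $0\le k<L$ let $\xi_k=(B^k,-B^{L-1-k})$. For $\sigma\in\{-1,0,1\}^L$ let $\xi_\sigma=\sum\sigma_k\xi_k$, and let $|\sigma|$ count the nonzero entries. Put
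$$\Psi=\prod_k(1+\cos2\pi\xi_k\cdot\mathbf x)=\sum_\sigma2^{-|\sigma|}\cos2\pi\xi_\sigma\cdot\mathbf x .$$
If the first and last nonzero entries of $\sigma$ are at $k$ and $k'$, then
$$|\xi_{\sigma,1}|\ge B^{k'}/2,\qquad|\xi_{\sigma,2}|\ge B^{L-1-k}/2. \tag{7}$$
In particular the nonnegative function $\Psi$ has integral 1. Define
$$G=-B^{L-1}\sum_{\sigma\ne0}\frac{2^{-|\sigma|}\cos2\pi\xi_\sigma\cdot\mathbf x}{\xi_{\sigma,1}\,\xi_{\sigma,2}} .$$

The terms with $|\sigma|=1$ add up to $\sum_k\cos2\pi\xi_k\cdot\mathbf x$. For given $k<k'$, the numbers $2^{-|\sigma|}$ add up to $2^{k'-k-1}$. By (7), the remaining terms have total absolute value at most
$$2L\sum_{d\ge1}(2/B)^d<0.041L .$$

At a Hammersley point, the fractional parts of $B^kx_1$ and $B^{L-1-k}x_2$ have the same first digit. So $\cos2\pi\xi_k\cdot\mathbf x>0.998$ there. It follows that $H=1.05-G/L$ satisfies
$$0\le H\le3,\qquad\int H\,d\mathbf x=1.05,\qquad H\le0.1\ \text{ on the support of }\nu .$$

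**c) Its mass.** Differentiation gives $\partial_1\partial_2G=4\pi^2B^{L-1}(\Psi-1)$, which has $L_1$ norm $O(N)$. By (7), both $|\partial_1G|$ and $|\partial_2G|$ are at most $4\pi\sum_k2^{L-1-k}B^k=O(N)$.

Take a grid containing the Hammersley points, and replace $H$ on each grid cell by its value at the lower corner. Make the grid so fine that the resulting step function $\tilde H$ has integral at least 1. It is a finite sum of corners, of mass at most
$$|H(0,0)|+\int|\partial_1H(t,0)|\,dt+\int|\partial_2H(0,t)|\,dt+\int|\partial_1\partial_2H|\,d\mathbf x\le CN/L .$$

**d) Conclusion.** Take $p=10\varepsilon\tilde H$, which has values in $[0,1]$. If $|q-p|\le\varepsilon/2$, then (6) gives
$$9.5\varepsilon\le6\varepsilon+16B^2T/N,$$
so $T\ge c\varepsilon N$. The weight of $f=2p-1$ is at most $1+C\varepsilon N/L$. The largest $L$ for which this is at most $W$ has $N\ge c(W/\varepsilon)\log(W/\varepsilon)$. ∎

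## Appendix II. Proof of Theorem 3

Constants here may depend on $\kappa$ and $\varepsilon$.

### Upper Bound

If $\kappa<8$, apply Theorem 1 to $f/\kappa$. Otherwise let $K=\lfloor\kappa/2\rfloor-1$, so that $K>\kappa/4$ and $K+1\le\kappa/2$.

Write $f$ as a sum of corners of mass at most $V=8W$. Snap $x_3$ with error $\varepsilon/2$, using $B^K$ intervals, where $B=\lceil(2V/\varepsilon+1)^{1/K}\rceil$. Group the intervals into nested blocks, with $B^k$ blocks at level $k$ and $B$ children per block. Let $z_k$ be the left endpoint of the level $k$ block containing $x_3$. The snapped function is $\sum_{k=0}^Kf_k$, where
$$f_0=f(x_1,x_2,0),\qquad f_k=f(x_1,x_2,z_k)-f(x_1,x_2,z_{k-1}).$$

On a level $k$ block $J$, the function $f_k$ is a two-dimensional sum of corners, of some mass $v_J$, and $|f_k|\le2$. For $k\ge1$ only corners with $a_3$ in the parent block contribute. So at each level $\sum_Jv_J\le BV$.

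Theorem 1 for $D=2$ gives a forest on $J$ that is within $\varepsilon/(2\kappa)$ of $f_k/2$ and has size $C(1+v_J)\log W$. Placed side by side, these form a forest with vote $F_k$ and size
$$C(B^K+BV)\log W\le CW^{1+4/\kappa}.$$

Use each of these $K+1$ forests with probability $2/\kappa$. Otherwise use a constant tree with a fair random sign. Then $\kappa F=2\sum_kF_k$, which is within $\varepsilon$ of $f$.

### Lower Bound

The ensemble will be a union of rectangles of many shapes. A small tree has to commit to a shape before it can tell which one is needed.

**a) The ensemble.** Let $K=\lceil80\kappa\rceil$. Fix $M=2^r\ge8K^2$, and let $B=2^s$ with $s\ge r$.

Divide the first $sK$ binary digits of $x_1$ into $K$ blocks of length $s$. Let the *symbol* $X_i$ be the last $r$ digits of block $i$. Define $Y_j$ from $x_2$ and $Z_k$ from $x_3$ in the same way. Under Lebesgue measure the symbols are independent and uniform on $M$ values.

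Let $\Delta$ be the set of triples $t=(i,j,k)$ of positive integers with sum $K$, so that $|\Delta|=(K-1)(K-2)/2$. Let $S_t$ be the set where $X_i=Y_j=Z_k$ and there is no other equality among
$$X_1,\ldots,X_i,\ Y_1,\ldots,Y_j,\ Z_1,\ldots,Z_k.$$
It is a union of at most $B^K$ disjoint rectangles.

The sets $S_t$ are disjoint. Given two triples, one is no larger than the other in two coordinates, say $i'\le i$ and $j'\le j$. At a point of both sets, the equality $X_{i'}=Y_{j'}$ forces $(i',j')=(i,j)$, and hence $t'=t$.

Put $S=\bigcup S_t$ and $f=2I_S-1$. The weight of $f$ is at most $CB^K$.

**b) A test function.** Define
$$m_t=M^2I(X_i=Y_j=Z_k)-M\big[I(X_i=Y_j)+I(Y_j=Z_k)+I(X_i=Z_k)\big]+2 .$$
Let $m_t^*$ be the same expression with the minus changed to a plus. Then $|m_t|\le m_t^*\le6M^2$. Averaging $m_t$ over any one of its three symbols gives 0. Averaging $m_t^*$ over any two gives 6.

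Given $X_i=Y_j=Z_k$, the set $S_t$ has probability at least $1-K^2/(2M)$. Given just one of the three pair equalities, each triple equality has probability at most $1/M$, so $S$ has probability at most $K^2/(2M)$. Therefore
$$\int_Sm_t\ge1-2K^2/M\ge3/4 .$$

Let $m$ be the average of the $m_t$. Then $\int fm\ge3/2$ and $\int|m|\le6$. If a forest of size $T$ has $|\kappa F-f|\le1/12$, it follows that some tree $h$ of size at most $T$ has
$$\int hm\ge1/\kappa. \tag{8}$$

**c) Reduction to midpoint splits.** The function $m$ is constant on the cubes of the grid of mesh $B^{-K}$. Replace $h$ on each cube by its value at the lower corner plus a common uniform offset. This gives a tree of size at most $T$ with splits on the grid. It preserves $\int hm$ on average, so some offset preserves (8).

An interval with endpoints on the grid is the union of at most $2sK$ maximal dyadic intervals. Divide every node into the products of these intervals. The pieces of its two children are obtained from its own pieces by repeated halving in the split coordinate. Hence $h$ can be written as a tree that uses only midpoint splits and has size
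$$T'\le(2sK)^3T.$$

**d) What such a tree can see.** A node now fixes an initial string of digits in each coordinate. Say that it *touches* a symbol if it fixes at least one digit of that symbol. Its *level* is the triple counting the symbols touched in the three coordinates.

Fix $t$, and split $\int hm_t$ over the terminal nodes $R$. There are three cases.

First, if the level of $R$ is not at least $t$ in every coordinate, one symbol of $t$ is untouched. Then $\int_Rm_t=0$.

Second, if the level is at least $t$ and differs from $t$, then $R$ fixes at least $s(K+1)-3r$ digits. Its volume is at most $M^3B^{-K-1}$. Such nodes contribute at most $6M^5T'B^{-K-1}$ in all.

Third, suppose the level equals $t$. Let $A$ be the last node on the path to $R$ that touches at most one of the three symbols of $t$. Then $\int_Am_t^*=6|A|$. The two children of $A$ have the same level, which is at most $t$ and agrees with $t$ in two coordinates. In particular, distinct nodes $A$ arising for this $t$ are disjoint. If $E_t$ is their union, the third case contributes at most $6|E_t|$.

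Now fix a point $\mathbf x$. The levels along its path increase, so at most $K+1$ distinct ones have sum at most $K$. Each of these agrees in two coordinates with at most three members of $\Delta$. So $\mathbf x$ belongs to at most $3(K+1)$ of the sets $E_t$. Averaging over $t$ gives
$$\int hm\le\frac{36(K+1)}{(K-1)(K-2)}+6M^5T'B^{-K-1}.$$

**e) Conclusion.** Since $K\ge80\kappa$, the first term is at most $40/K\le1/(2\kappa)$. By (8), $T\ge cB^{K+1}/s^3$.

Take the largest $s$ for which the weight bound $CB^K$ is at most $W$. Then
$$T\ge cW^{1+1/K}(\log W)^{-3}.$$
As $K\le81\kappa$, this exceeds $cW^{1+1/(100\kappa)}$ for large $W$. ∎
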